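# When Serial Dependence Replaces Sparsity: Optimal Inference in Regressions with Many Exogenous Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simultaneous confidence bands for one coefficient in each of $J$ time series regressions with $K\ge n$ controls. With independent data, root-$n$ inference requires sparsity of order at most $\sqrt n/\log K$, and a valid interval cannot adapt to unknown sparsity. We determine how serial dependence changes both limits. Suppose that dependence decays geometrically, the controls are strictly exogenous, the errors are serially uncorrelated, and the autocorrelations of all linear combinations of the controls lie in a given closed convex set. If this set excludes white noise, we construct a LASSO-based band that is valid without any sparsity assumption, under four moments and bounded parameters. For Gaussian systems with sufficiently many controls, its width is optimal up to constants at every sparsity level, and we give this width by a variational formula. Depending on the set, it is the independent-data rate, a strictly faster rate, or the parametric rate. In the same Gaussian setting we find the optimal width when the outcome error is serially correlated, and when the set is unknown and the sparsity is at most $n/(\log K\log n)$. If the set contains white noise, or if errors may feed back into future controls, both independent-data limits return.

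*JEL classification*: C12, C22, C55

*Keywords*: LASSO, time series, simultaneous inference, adaptive confidence intervals, minimax rates, omitted variables

## 1 Introduction

Applied work often asks for the effect of one variable after adjusting for more controls than there are time periods, and asks this for many outcomes at once. The usual method removes the controls by LASSO and regresses one residual on the other (Belloni, Chernozhukov and Hansen, 2014). Chernozhukov, Härdle, Huang and Wang (2021) justify it for systems of regressions with dependent data. Their theory needs the number $s$ of relevant controls to be small.

A first question is how small $s$ must be. With $n$ independent observations and $K$ controls, the shortest valid interval has width of order $n^{-1/2}+s\log K/n$ (Cai and Guo, 2017). Root-$n$ inference therefore stops at $s\asymp\sqrt n/\log K$.

A second question is whether the data can confirm that $s$ is small. Cai and Guo show that independent data cannot. An interval that is valid up to sparsity $S$ has width of order at least $n^{-1/2}+S\log K/n$, even when the true model is far sparser. Wüthrich and Zhu (2023) and Kolesár, Müller and Roelsgaard (2023) document how fragile sparsity-based inference can be.

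Work on time series takes these limits as the benchmark and treats dependence as a cost. We show that dependence can beat the benchmark, and we determine when and by how much. What LASSO fails to remove is a linear combination of the controls, so it inherits their serial correlation. If the errors are white and no combination of the controls is, residual autocovariances measure the omitted part. A suitable filter may also suppress it.

Our contribution has three parts. Let $\mathcal K$ be a closed convex set containing the autocorrelation sequences of all combinations of the controls, and let $\iota=(1,0,0,\dots)$ be that of white noise. Dependence decays geometrically throughout.

First, suppose the controls are strictly exogenous, the errors are white and $\iota\notin\mathcal K$. We give a simultaneous band that is valid with no sparsity assumption, under four moments and bounded parameters (Theorem 5.1).

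Second, for Gaussian systems we find the optimal width at sparsity $s$ of a band that is valid up to sparsity $S$ (Theorem 5.2). The result covers every $\mathcal K$, provided $\min(S,n)^2\le K^{1-\eta}$ for some $\eta>0$. Put $r_s=\min(1,s\log K/n)$. For one equation with strictly exogenous controls and white errors, there are four cases.

| Position of $\iota$ | Example of controls | Optimal width in the example |
|---|---|---|
| in $\mathcal K$ | independent over time | $n^{-1/2}+r_S$ |
| in the span of $\mathcal K$, not in $\mathcal K$ | positively autocorrelated | $n^{-1/2}+r_s$ |
| in the closed span, not in the span | VAR with a dominant own lag | $n^{-1/2}+n^{-\kappa/2}r_s^{1-\kappa}$ |
| outside the closed span | separable in time and space | $n^{-1/2}$ |

The exponent $\kappa\in(0,1)$ is explicit. Only the first row depends on $S$. We also obtain the optimal width for serially correlated outcome errors. If feedback is allowed, the first row applies to every $\mathcal K$.

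Third, in the Gaussian case $\mathcal K$ need not be assumed when $S\le n/(\log K\log n)$. A band that learns it from the data still adapts to $s$ whenever $\iota\notin\mathcal K$, and we find the exact order of the cost of learning (Theorem 5.3). This band searches over supports and is not computationally efficient.

In the literature, de-biased inference for time series is also developed by Adamek, Smeekes and Wilms (2023), Babii, Ghysels and Striaukas (2024) and Bodelet et al. (2026), under sparsity assumptions. Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) weaken the usual rate conditions through non-Gaussian noise. Our gains use only second moments and persist for Gaussian data.

Several ingredients are classical. Residual autocorrelation is an old specification check (Durbin and Watson, 1950). Lags and frequencies are used to separate a regressor from a contaminant by Engle (1974), Griliches and Hausman (1986) and Guan et al. (2023). Nickl and van de Geer (2013) certify prediction error when the noise variance is known, and Janson, Barber and Candès (2017) separate signal from noise by the eigenvalues of the design. Our variational formula is a modulus of continuity in the sense of Donoho (1994) and Cai and Low (2004). Our lower bounds extend the sparse mixtures of Ren et al. (2015) and Cai and Guo (2017) to stationary processes. The new results are the adaptive bands and the matching bounds for every $\mathcal K$.

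We write $|\cdot|_p$ for vector norms, $\|\cdot\|_p$ for $L^p$ norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for operator and Frobenius norms. Constants, including those in $\lesssim$ and $\asymp$, depend only on $\mathcal K$, the level $\alpha$ and the fixed constants in the assumptions. All statements are for sufficiently large $n$.

Section 2 gives the model. Section 3 describes the LASSO residuals, and Section 4 constructs the bands. Section 5 states the theorems. Proofs are in the supplementary material.

## 2 The System Model

For $j=1,\dots,J$ and $t=1,\dots,n$, we observe $(Y_{j,t},D_{j,t},X_{j,t})$, with $X_{j,t}\in\mathbb R^K$ and
$$Y_{j,t}=\theta_jD_{j,t}+X_{j,t}^\top\beta_j+\varepsilon_{j,t},\qquad D_{j,t}=X_{j,t}^\top\gamma_j+v_{j,t}.$$
All series are centered and jointly stationary, and different equations may be dependent. The targets are $\theta_1,\dots,\theta_J$. We usually drop the index $j$. Put
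$$\pi=\beta+\theta\gamma,\qquad e_t=\theta v_t+\varepsilon_t,\qquad \sigma^2=\operatorname{Var}(v_t),\qquad \Sigma=\operatorname{Var}(X_t),$$
so that $Y_t=X_t^\top\pi+e_t$.

We consider three exogeneity conditions, each weaker than the one before.

- **(E1)** The processes $X$, $v$ and $\varepsilon$ are mutually uncorrelated at all leads and lags. Both $v$ and $\varepsilon$ are serially uncorrelated.
- **(E2)** As (E1), except that $\varepsilon$ may have unknown serial correlation.
- **(E3)** $X_t$, $v_t$ and $\varepsilon_t$ are mutually uncorrelated at each date $t$.

Condition (E3) is the contemporaneous exogeneity of Chernozhukov et al. (2021). It allows lagged dependent variables among the controls, which (E1) and (E2) exclude.

**Definition 2.1.** Fix $c_0\in(0,1]$, $C_0\ge1$ and $q_0\in(0,1)$. Let $\mathcal K_0\subset\ell^2$ consist of the sequences $\rho=(\rho_h)_{h\ge0}$ with
$$\rho_0=1,\qquad|\rho_h|\le C_0q_0^h,\qquad 1+2\sum_{h\ge1}\rho_h\cos(hx)\ge c_0\ \text{ for all }x.$$
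A *memory class* is a nonempty closed convex subset $\mathcal K$ of the compact set $\mathcal K_0$. The controls *have memory class* $\mathcal K$ if, for every $a\ne0$, the autocorrelation sequence of $a^\top X_t$ lies in $\mathcal K$.

This property is preserved by invertible linear transformations of $X_t$, so it places no restriction on $\Sigma$.

**Example 1 (Positively Autocorrelated Controls).** Let $\mathcal K=\{\rho\in\mathcal K_0:\rho_1\ge a_0\}$ with $a_0>0$, and suppose some member $\rho$ has $\rho_1>a_0$. Then $\iota\notin\mathcal K$. However, $(1-\mu)\rho+\mu\iota\in\mathcal K$ for small $\mu>0$, so $\iota\in\operatorname{span}\mathcal K$.

**Example 2 (VAR with a Dominant Own Lag).** Suppose that $\Sigma^{-1/2}X_t$ follows a VAR(1) whose coefficient matrix $A$, which may be dense, satisfies $\|A-a_0I\|\le b_0$. Here $0<b_0<a_0$ and $a_0+b_0<1$. Let $\mathcal K$ be the closure of the set of sequences $(x^\top A^hx)_{h\ge0}$, over unit vectors $x$ and such matrices of any size. Direct sums show that $\mathcal K$ is convex. It is a memory class with $q_0=a_0+b_0$, $C_0=1$ and $c_0=(1-q_0)/(1+q_0)$.

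**Example 3 (Separable Controls).** If $\operatorname{Cov}(X_t,X_{t-h})=g_h\Sigma$ for some $g\in\mathcal K_0\setminus\{\iota\}$, take $\mathcal K=\{g\}$. Then $\iota$ is outside the closed span of $\mathcal K$.

## 3 Prediction by LASSO and Its Residuals

Divide the sample into three consecutive parts of length $\lfloor n/3\rfloor$. On the first part, regress $D_t$ and $Y_t$ on $X_t$ by LASSO, minimizing the mean squared residual plus $C\sqrt{\log K/n}$ times the $\ell_1$ norm. Project the results onto the Euclidean ball of radius $M+M^2$, where $M$ is the constant in (A2) below. Call these *pilots* $\hat\gamma$ and $\hat\pi$.

The residuals are
$$V_t=D_t-X_t^\top\hat\gamma=v_t+u_t,\qquad Z_t=Y_t-X_t^\top\hat\pi=e_t+z_t,$$
with omitted parts $u_t=X_t^\top(\gamma-\hat\gamma)$ and $z_t=X_t^\top(\pi-\hat\pi)$. Population moments of these series are always computed with the pilots treated as constants. Let $\tau_u^2=\operatorname{Var}(u_t)$ and $\tau_z^2=\operatorname{Var}(z_t)$.

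For a filter $w=(w_h)_{h\ge0}\in\ell^2$, define
$$Q_w(V,Z)=\frac12\sum_{h\ge0}w_h\,\mathsf E(V_tZ_{t-h}+Z_tV_{t-h}),\qquad \|w\|_{\mathcal K}=\sup_{\rho\in\mathcal K}|\langle w,\rho\rangle|.$$
Under (E2),
$$Q_w(V,V)=w_0\sigma^2+Q_w(u,u),\qquad Q_w(V,Z)=w_0\theta\sigma^2+Q_w(u,z).\tag{3.1}$$
Under (E1) we also have $Q_w(Z,Z)=w_0\operatorname{Var}(e_t)+Q_w(z,z)$. Under (E3), (3.1) holds for $w=\iota$.

The series $u/\tau_u\pm z/\tau_z$ are combinations of the controls, and their variances sum to $4$. Polarization therefore gives
$$|Q_w(u,z)|\le\tau_u\tau_z\|w\|_{\mathcal K},\qquad|Q_w(u,u)|\le\tau_u^2\|w\|_{\mathcal K}.\tag{3.2}$$

A filter with $w_0=0$ sees only the omitted part. A filter with $w_0=1$ estimates $\theta\sigma^2$, with bias proportional to $\|w\|_{\mathcal K}$ and noise proportional to $|w|_2$. The best compromise is
$$\omega(\nu,r)=\inf\big\{\nu|w|_2+r\|w\|_{\mathcal K}:\ w\in\ell^2,\ w_0=1\big\}.\tag{3.3}$$
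The noise level for $J$ equations is $\nu_n=\sqrt{(1+\log J)/n}$.

## 4 Valid Inference on the Coefficients

Choose $H=\lceil C\log n\rceil$ so that $\sum_{h>H}C_0^2q_0^{2h}\le n^{-2}$. Let $\mathcal K_H\subset\mathbb R^{H+1}$ be the truncation of $\mathcal K$ to lags $0,\dots,H$.

Let $l_n$ be the smallest odd integer exceeding $8\log(16J/\alpha)$. Cut each of the second and third parts into $2l_n$ blocks of length $b_n=\lfloor n/(6l_n)\rfloor$, and retain the even-numbered blocks. On either part, $\hat Q_w(V,Z)$ denotes the median, over retained blocks, of the block averages of
$$\frac12\sum_{h=0}^Hw_h(V_tZ_{t-h}+Z_tV_{t-h}).$$
Lemma A.2 provides a constant $C_*\ge1$ that controls the error of this median of means.

### 4.1 A Given Memory Class

*Algorithm 1.* Assume $\iota\notin\mathcal K$. For each equation:

- **S1** Compute the pilots on the first part.
- **S2** Let $\rho^*$ be the point of $\mathcal K_H$ nearest to $\iota$. Put $\Delta=|\rho^*-\iota|_2$ and $d=(\rho^*-\iota)/\Delta$. On the second part compute
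$$\bar\tau_u^2=\Delta^{-1}\{\hat Q_d(V,V)+C_*\nu_n\}_+,\qquad \bar\tau_z^2=\Delta^{-1}\{\hat Q_d(Z,Z)+C_*\nu_n\}_+,$$
and set $\hat r=\bar\tau_u(\bar\tau_u+\bar\tau_z)$.
- **S3** Choose $w\in\mathbb R^{H+1}$ with $w_0=1$ to minimize $N=\nu_n|w|_2+\hat r\|w\|_{\mathcal K_H}$. On the third part compute
$$\hat\theta=\frac{\hat Q_w(V,Z)}{\max\{\hat Q_w(V,V),1/M\}},\qquad \mathrm{CI}=\big[\hat\theta\pm M(1+M)C_*N\big].$$

**Comment 4.1.** Step S3 is a convex problem in $O(\log n)$ variables. In Example 1 one may simply use $d=(0,1,0,\dots)$, $\Delta=a_0$ and $w=\iota$. Then $\hat\theta$ is a median version of the usual partialling-out estimator, and two Durbin–Watson type statistics bound its bias. Our constants are conservative, and we claim optimality only in order.

### 4.2 An Unknown Memory Class

*Algorithm 2.* Given a sparsity bound $S$, modify Algorithm 1 as follows.

- **S1′** Keep the $2S$ entries of each pilot that are largest in absolute value.
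- **S2′** Let $\hat c_h(a)$ be the average of $(a^\top X_t)(a^\top X_{t-h})$ over $H<t\le n/3$, and put $\hat\rho_h(a)=\hat c_h(a)/\hat c_0(a)$. In S2 and S3 replace $\mathcal K_H$ by
$$\hat{\mathcal K}=\operatorname{conv}\big\{\rho\in\mathbb R^{H+1}:\ \rho_0=1,\ |\rho-\hat\rho(a)|_2\le C\sqrt{r_S}\ \text{ for some }a\text{ with }1\le|a|_0\le6S\big\}.$$
If $\iota\in\hat{\mathcal K}$, report $[-M,M]$.

## 5 Main Theorems

### 5.1 Validity without Sparsity

Fix $\alpha\in(0,1/6)$ and a memory class $\mathcal K$. We use the functional dependence measure of Wu (2005).

- **(A1)** The vector $(X_{j,t},v_{j,t},\varepsilon_{j,t})_{j\le J}$ equals $G(\dots,\xi_{t-1},\xi_t)$ for i.i.d. innovations $\xi_t$. Let a star denote replacement of $\xi_0$ by an independent copy. For every series $U$ of the form $a^\top X_j$, $v_j$ or $\varepsilon_j$,
$$\|U_t-U_t^*\|_4\le Mq^t\|U_0\|_2,\qquad t\ge0.$$
- **(A2)** In every equation, the variances of $v_t$ and $\varepsilon_t$ and the eigenvalues of $\Sigma$ lie in $[1/M,M]$. Also $|\theta|,|\beta|_2,|\gamma|_2\le M$.
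- **(A3)** In every equation, the controls have memory class $\mathcal K$.
- **(A4)** $\max(n,J)\le K$ and $(\log K)^2=o(n)$.

The constants $M<\infty$ and $q<1$ are fixed. They are taken large enough, in terms of $(c_0,C_0,q_0)$, to admit the Gaussian models of Section A.3.

**Theorem 5.1 (Simultaneous Band without Sparsity).** *Assume (A1)–(A4), (E1) and $\iota\notin\mathcal K$. Run Algorithm 1 with any pilots of Euclidean norm at most $M+M^2$ that are computed from the first part. With probability at least $1-\alpha$, for all $j\le J$,*
$$\theta_j\in\mathrm{CI}_j\qquad\text{and}\qquad|\mathrm{CI}_j|\le C\,\omega\big(\nu_n,\ \tau_{u,j}^2+\tau_{z,j}^2\big).$$

Coverage does not require consistent pilots. A poor pilot only widens the band.

### 5.2 The Optimal Width

Let $\mathcal P_i(s)$ be the set of jointly Gaussian systems that satisfy (A1)–(A3) and (E$i$), with $|\beta_j|_0,|\gamma_j|_0\le s$ for all $j$. The choice $s=K$ imposes no sparsity.

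**Lemma 5.1 (LASSO Prediction Bound).** *Under (A4), with probability $1-o(1)$ uniformly over $\mathcal P_3(s)$, the LASSO pilots satisfy $\tau_{u,j}^2+\tau_{z,j}^2\le C_1r_s$ for all $j$.*

For $s\le S$, let $L_i(s,S)$ be the infimum of the numbers $\ell$ for which some intervals $\mathrm{CI}_1,\dots,\mathrm{CI}_J$ satisfy
$$\inf_{\mathcal P_i(S)}\mathrm P(\theta_j\in\mathrm{CI}_j\text{ for all }j)\ge1-\alpha,\qquad\inf_{\mathcal P_i(s)}\mathrm P\big(\max_j|\mathrm{CI}_j|\le\ell\big)\ge1-\alpha.$$

**Theorem 5.2 (Optimal Width for Every Memory Class).** *Assume (A4), $6\le s\le S\le K$, and $\min(S,n)^2\le K^{1-\eta}$ for a fixed $\eta\in(0,1)$.*

*(a) If $\iota\notin\mathcal K$, then*
$$L_1(s,S)\asymp\omega(\nu_n,r_s),\qquad L_2(s,S)\asymp\omega\Big(\nu_n,\sqrt{(r_s+\nu_n)\,r_S}\Big).$$
*Algorithm 1 with LASSO pilots attains the first rate without knowing $s$ or $S$.*

*(b) If $\iota\in\mathcal K$, then $L_1(s,S)\asymp L_2(s,S)\asymp\nu_n+r_S$.*

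*(c) For every $\mathcal K$, $L_3(s,S)\asymp\nu_n+r_S$.*

**Comment 5.1.** The condition involving $\eta$ is used only for the lower bounds. Those bounds also apply to point estimation, since an estimator with error at most $\ell$ gives a band of width $2\ell$.

**Comment 5.2 (Feedback).** In the proof of (c), the errors are i.i.d. and independent of current and past controls. Strict exogeneity in (a) therefore cannot be weakened to predeterminedness. Under contemporaneous exogeneity alone, no memory class relaxes the independent-data limits.

The next two results evaluate $\omega$.

**Theorem 5.3 (Classification).** *Let $\nu\to0$.*

*(i) If $\iota\in\operatorname{span}\mathcal K$, then $\omega(\nu,r)\asymp\nu+r$.*

*(ii) If $\iota$ is in the closed span of $\mathcal K$ but not in its span, and $r/\nu\to\infty$, then $\omega(\nu,r)/r\to0$ and $\omega(\nu,r)/\nu\to\infty$.*

*(iii) If $\iota$ is outside the closed span, then $\omega(\nu,r)\asymp\nu$ uniformly in $r$.*

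Consider one equation under (E1), in the setting of Theorem 5.2. The sparsity threshold for root-$n$ inference is $\sqrt n/\log K$ in cases (i) and (ii), and there is no threshold in case (iii). Valid intervals can shrink without any sparsity exactly in cases (ii) and (iii).

**Theorem 5.4 (VAR Controls).** *In Example 2, let $\varphi(x)=(p-x)/(1-px)$, with $p\in(a_0-b_0,a_0+b_0)$ chosen so that $\varphi(a_0-b_0)=-\varphi(a_0+b_0)$. Call this common value $R$, and put $\kappa=1-\log p/\log R$. Then $0<\kappa<1$ and*
$$\omega(\nu,r)\asymp\nu+\nu^\kappa r^{1-\kappa}.$$

For $a_0=0.8$ and $b_0=0.1$ we get $\kappa\approx0.84$. One equation with fully dense coefficients then has a valid interval of width about $n^{-0.42}$ under (E1).

### 5.3 The Cost of Learning the Memory Class

Define $L_*(s,S)$ like $L_1(s,S)$, but require coverage for all Gaussian systems of sparsity $S$ that satisfy (A1), (A2) and (E1). Condition (A3) is dropped from the coverage requirement. Width is still measured over $\mathcal P_1(s)$.

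**Theorem 5.5 (Unknown Memory Class).** *Under the conditions of Theorem 5.2, suppose $\iota\notin\mathcal K$ and $S\log K\log n\le n$. Then*
$$L_*(s,S)\asymp\omega\big(\nu_n+r_s\sqrt{r_S},\ r_s\big)\lesssim\nu_n+r_s.$$
*Algorithm 2 attains this rate without knowing $\mathcal K$ or $s$.*

**Comment 5.3.** In case (iii), with $J=1$ and $s=S$, the rate is $n^{-1/2}+(s\log K/n)^{3/2}$. The root-$n$ threshold is then $n^{2/3}/\log K$.

# Supplementary Material

## A Detailed Proofs

### A.1 Some Useful Lemmas

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a standard Gaussian vector $g$, a matrix $A$ and $x>0$,
$$\mathrm P\big\{|g^\top Ag-\operatorname{tr}A|>C(\|A\|_F\sqrt x+\|A\|x)\big\}\le2e^{-x}.$$

**Proof of Lemma 5.1.** This is the standard Gaussian bound of Basu and Michailidis (2015). If $s\log K\ge cn$, the bound on the norms of the pilots suffices. Otherwise, note that (A1) and (A2) bound the spectral densities of $X$, $v$ and $e$.

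By Hanson–Wright, with probability $1-O(K^{-2})$ the sample means of $X_tv_t$ and $X_te_t$ are at most $C\sqrt{\log K/n}$ in maximum norm. The same inequality on a net of sparse vectors, extended as in Loh and Wainwright (2012), gives with the same probability
$$a^\top\hat\Sigma a\ge c|a|_2^2-C(\log K/n)|a|_1^2\qquad\text{for all }a.$$
Both $\gamma$ and $\pi$ are $2s$-sparse. The argument of Bickel, Ritov and Tsybakov (2009) bounds the squared Euclidean errors by $Cs\log K/n$, and projection does not increase them. A union bound over $J\le K$ equations completes the proof. ∎

**Lemma A.1.** *(i) The function $\omega$ is nondecreasing in each argument and homogeneous of degree one. Moreover $\nu\le\omega(\nu,r)\le\nu+r$ and $\omega(\nu,r+\nu)\le3\omega(\nu,r)$.*

*(ii) For bounded $r$ and $\nu\ge n^{-1/2}$, restricting (3.3) to lags $0,\dots,H$ at most doubles its value.*

*(iii) There are $g^+,g^-\in\mathcal K$ and $\mu\in[0,1]$ such that*
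$$\big|\omega(\nu,r)\,\iota-r\{\mu g^+-(1-\mu)g^-\}\big|_2\le\nu.$$

**Proof.** (i) Monotonicity and homogeneity are clear. The two bounds follow from $|w|_2\ge1$ and from the choice $w=\iota$. As a function of $r$, $\omega$ is concave and nonnegative, hence subadditive. Thus $\omega(\nu,r+\nu)\le\omega(\nu,r)+2\nu$.

(ii) Truncating $w$ does not increase $|w|_2$, and changes $\|w\|_{\mathcal K}$ by at most $|w|_2/n$.

(iii) Let $\mathcal B$ be the unit ball of $\ell^2$. The set $\nu\mathcal B+r\operatorname{conv}(\mathcal K\cup-\mathcal K)$ is closed and convex, with support function $\nu|w|_2+r\|w\|_{\mathcal K}$. By (3.3), this function dominates $\omega(\nu,r)w_0$ for all $w$. Hence the set contains $\omega(\nu,r)\iota$. ∎

**Lemma A.2.** *Assume (A1), (A2) and (A4). Let the pilots have norm at most $M+M^2$, and let them and $w\in\mathbb R^{H+1}$ depend only on data preceding the part in use. Then*
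$$\mathrm P\big\{|\hat Q_w(V,Z)-Q_w(V,Z)|>C_*\nu_n|w|_2\big\}\le\{\alpha/16+o(1)\}/J.$$
*The same holds for $(V,V)$ and $(Z,Z)$.*

**Proof.** Normalize $|w|_2=1$.

*Step 1: coupling.* For each retained block, replace all innovations dated before the preceding discarded block by fresh independent copies. The resulting stretches of data have the original law. They are independent of each other and of the earlier parts.

Since $H\le b_n/2$, each coordinate of $(X_t,v_t,\varepsilon_t)$ that is used changes by at most $Cq^{b_n/2}$ in $L^2$. The residuals are linear forms in this vector, with coefficients of bounded norm. By Cauchy–Schwarz, each block average changes by at most $CHKq^{b_n/2}$ in $L^1$. This is at most $K^{-3}$, since $b_n/\log K\to\infty$. The median therefore changes by more than $\nu_n$ with probability $o(1/J)$.

*Step 2: variance.* Condition on the earlier parts. For one coupled block $I$, put $T=\sum_{t\in I}\sum_hw_hV_tZ_{t-h}$. Let a superscript $(k)$ denote replacement of $\xi_k$ by an independent copy. With $w_h=0$ outside $0,\dots,H$,
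$$T-T^{(k)}=\sum_{t\in I}(V_t-V_t^{(k)})\sum_hw_hZ_{t-h}+\sum_m(Z_m-Z_m^{(k)})\sum_{t\in I}w_{t-m}V_t^{(k)}.$$
Decomposing into martingale differences and applying Burkholder's inequality gives $\|\sum_ta_tV_t\|_4\le C|a|_2$, and likewise for $Z$. Hölder's inequality then yields
$$\|T-T^{(k)}\|_2\le C\sum_{m\in I',\,m\ge k}q^{m-k},$$
where $I'$ is $I$ extended backwards by $H$ dates. Hence
$$\operatorname{Var}T\le\sum_k\|T-T^{(k)}\|_2^2\le Cb_n.$$

*Step 3: the median.* By Chebyshev's inequality, each coupled block average is within $Cb_n^{-1/2}\lesssim\nu_n$ of $Q_w(V,Z)$ with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-l_n/8}\le\alpha/(16J)$. ∎

### A.2 Proofs of the Upper Bounds

**Proof of Theorem 5.1.** With probability at least $1-\alpha/4-o(1)$, all $4J$ statistics obey the bound of Lemma A.2. We work on this event.

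We have $d_0=0$ and $|d|_2=1$. Since $\rho^*$ is a projection onto a convex set, $\langle d,\rho\rangle\ge\Delta$ for all $\rho\in\mathcal K_H$. Also $\Delta\ge\operatorname{dist}(\iota,\mathcal K)-1/n$, which is bounded away from zero. By (3.1), $\Delta\tau_u^2\le Q_d(V,V)\le C\tau_u^2$. Thus
$$\tau_u^2\le\bar\tau_u^2\le C(\tau_u^2+\nu_n).\tag{A.1}$$
Under (E1), the same holds for $z$.

Now (3.1) and (3.2) give
$$|\hat Q_w(V,V)-\sigma^2|\le C_*N,\qquad|\hat Q_w(V,Z)-\theta\sigma^2|\le C_*N.$$
Since $\sigma^2\ge1/M$, the denominator of $\hat\theta$ is also within $C_*N$ of $\sigma^2$. Hence $|\hat\theta-\theta|\le M(1+M)C_*N$, which proves coverage.

Finally, $\hat r\lesssim\tau_u^2+\tau_z^2+\nu_n\lesssim1$. Lemma A.1(i)–(ii) gives $N\lesssim\omega(\nu_n,\tau_u^2+\tau_z^2)$. ∎

**Proof of the upper bounds in Theorem 5.2.** For $L_1$ in (a), combine the preceding proof with Lemma 5.1.

For $L_2$ in (a), set $\bar\tau_z^2=C_1r_S$. This bounds $\tau_z^2$ on $\mathcal P_2(S)$ by Lemma 5.1, and (A.1) needs only (E2). Coverage follows as before. On $\mathcal P_2(s)$ we have $\hat r\lesssim\nu_n+\sqrt{(r_s+\nu_n)r_S}$, and Lemma A.1 gives the width.

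For $L_3$, set $\bar\tau_u^2=\bar\tau_z^2=C_1r_S$ and $w=\iota$. Then (3.1) holds and $N\lesssim\nu_n+r_S$. Since $L_1\le L_2\le L_3$, this also covers (b). ∎

**Proof of the upper bound in Theorem 5.5.** Let $c_h(a)$ and $\rho_h(a)$ be the autocovariances and autocorrelations of $a^\top X$, for $h\le H$. For unit vectors $a$ and $w$, the sum $\sum_hw_h\hat c_h(a)$ is a Gaussian quadratic form. Its matrix has Frobenius norm $O(n^{-1/2})$ and operator norm $O(\sqrt H/n)$.

Take $1/8$-nets for $w$ and for $a$ on each support of size $6S$. Their joint log-cardinality is $O(S\log K)$. By Hanson–Wright, with probability $1-O(K^{-2})$,
$$\sup_{|a|_0\le6S,\ |a|_2=1}|\hat c(a)-c(a)|_2\lesssim\sqrt{r_S}+\sqrt H\,r_S\lesssim\sqrt{r_S}.$$
Since $c_0(a)\ge1/M$ and $r_S\to0$, the same bound holds for $|\hat\rho(a)-\rho(a)|_2$. It holds for all equations at once with probability $1-o(1)$, and it does not use (A3).

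Every linear combination of $\gamma-\hat\gamma$ and $\pi-\hat\pi$ is $6S$-sparse. Hence $\hat{\mathcal K}$ contains the truncated autocorrelations of all combinations of $u$ and $z$. Since $\hat{\mathcal K}$ is convex and depends only on the first part, the coverage argument of Theorem 5.1 applies.

On $\mathcal P_1(s)$, the set $\hat{\mathcal K}$ lies within distance $C\sqrt{r_S}$ of the convex set $\mathcal K_H$. Thus $\Delta$ is bounded away from zero, and
$$\|w\|_{\hat{\mathcal K}}\le\|w\|_{\mathcal K_H}+C\sqrt{r_S}\,|w|_2.$$
Step S1′ at most doubles the Euclidean errors of the pilots, so $\hat r\lesssim r_s+\nu_n$. Lemma A.1 gives $N\lesssim\omega(\nu_n+r_s\sqrt{r_S},r_s)$. ∎

### A.3 Proofs of the Lower Bounds

We first show that sparse controls can act as unobserved confounders with variance of order $r_s$. It then suffices to compare bivariate Gaussian processes.

One fact is needed to verify (A1). A scalar Gaussian process with geometrically decaying autocovariances and spectral density $f$ bounded below is a causal linear process with geometrically decaying coefficients, uniformly in these bounds. Indeed, $\log f=\sum_hf_hx^h$ extends analytically and boundedly from the unit circle to a fixed annulus. The function $\exp(f_0/2+\sum_{h\ge1}f_hx^h)$ is the required filter.

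A *latent model* is a centered stationary Gaussian process $(x_t,O_t)$, with $x_t\in\mathbb R^6$ and $O_t=(D_t,Y_t)$. The spectral density of $O$ lies between $cI$ and $CI$. Fix $g^1,\dots,g^6\in\mathcal K$. The *reference process* has the same law for $O$, but its $x^i$ are independent of each other and of $O$, with autocovariances $g^i$. Let $\Gamma_h$, $h\in\mathbb Z$, be the differences between the autocovariance matrices of these two processes.

To embed a latent model at sparsity $s$, put $K_0=\lfloor K/6\rfloor$ and $k=\lfloor\min(s,n)/6\rfloor$. Let $\zeta\in\mathbb R^{K_0}$ equal $k^{-1/2}$ on a uniformly random set of $k$ coordinates, and zero elsewhere. Define six groups of controls by
$$X_t^i=\zeta x_t^i+(I-\zeta\zeta^\top)\tilde X_t^i.$$
Here the coordinates of the $\tilde X^i$ are Gaussian with autocovariances $g^i$, independent of each other and of $(x,O)$. Any remaining controls are further independent series with autocovariance $g^1$. Since $x^i_t=\zeta^\top X^i_t$, regressions on $x_t$ become regressions on $X_t$ with a common support of size at most $s$.

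Let $\mathbb P$ be the law of the sample, averaged over $\zeta$. Let $\mathbb Q$ be the law obtained from the reference process. It does not depend on $\zeta$, and under it $X$ and $O$ are independent.

**Lemma A.3 (Sparse Controls as Hidden Confounders).** *Let $s\ge6$ and $\min(s,n)^2\le K^{1-\eta}$. There is $c_1>0$ such that, if $\sum_h\|\Gamma_h\|\le c_1$ and $\sum_h\|\Gamma_h\|_F^2\le c_1r_s$, then $\mathrm{TV}(\mathbb P,\mathbb Q)\le K^{-\eta/4}$.*

**Proof.** Whiten $(x_t)_{t\le n}$ and $(O_t)_{t\le n}$ separately under the reference law. Their covariance in the latent model becomes $I+B$, where
$$B=\begin{pmatrix}B_{11}&B_{12}\\B_{12}^\top&0\end{pmatrix},\qquad\|B\|\le Cc_1\le\tfrac12,\qquad\|B\|_F^2\le Cc_1nr_s.$$
Apply the whitening of $x$ to each of the $K_0$ six-tuples of controls. The sample is then standard Gaussian under $\mathbb Q$. Given $\zeta$, its law $\mathbb P_\zeta$ has covariance $I+B_\zeta$, where $B_\zeta=T_\zeta BT_\zeta^\top$ and $T_\zeta=\operatorname{diag}(\zeta\otimes I_{6n},I_{2n})$.

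Take an independent copy $\zeta'$. Put $y=\zeta^\top\zeta'\in[0,1]$ and $F=\operatorname{diag}(\sqrt y\,I_{6n},I_{2n})$, so that $T_\zeta^\top T_{\zeta'}=F^2$. A Gaussian integral gives
$$\int\frac{d\mathbb P_\zeta\,d\mathbb P_{\zeta'}}{d\mathbb Q}=\det(I-B_\zeta B_{\zeta'})^{-1/2}=\det\{I-(FBF)^2\}^{-1/2}\le e^{\|FBF\|_F^2}\le e^{y\|B\|_F^2}.$$
The last step uses the zero block of $B$.

The variable $ky$ is hypergeometric, so $\mathsf E e^{\lambda ky}\le\exp(k^2e^\lambda/K_0)$ for $\lambda\ge0$. Take $\lambda=\|B\|_F^2/k$, which is at most $(\eta/2)\log K$ when $c_1$ is small. Since $k^2/K_0\le K^{-\eta}$,
$$\chi^2(\mathbb P,\mathbb Q)\le\exp(K^{-\eta/2})-1\le2K^{-\eta/2}.$$
The claim follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

**Lemma A.4 (From One Equation to the System).** *Let $J\le K$. Consider two latent models with the same $g^1,\dots,g^6$ and target coefficients $\theta^0$ and $\theta^1$. Suppose each satisfies Lemma A.3 at its own sparsity level. Suppose their autocovariance sequences for $O$ differ by at most $c_2\nu_n$ in $\ell^2$, for a small constant $c_2$.*

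*Let a band have coverage at least $1-\alpha$ for all systems of independent equations embedded from these models. Then there is such a system, embedded from model 0 alone, in which the width is at least $|\theta^1-\theta^0|$ with probability greater than $\alpha$.*

**Proof.** Write $\mathbb P_i$ and $\mathbb Q_i$ for the one-equation laws. The $\mathbb Q_i$ differ only in the law of $O$, whose covariance matrices have eigenvalues bounded above and below. Their Kullback–Leibler divergence is at most a constant times the squared Frobenius distance of these matrices. Thus
$$\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)\le Cc_2^2(1+\log J).$$
Let $\bar{\mathbb P}$ draw one uniformly chosen equation from $\mathbb P_1$ and the others from $\mathbb P_0$. We claim that $\mathrm{TV}(\bar{\mathbb P},\mathbb P_0^{\otimes J})\le1/2$.

Let $\Lambda=d\mathbb P_1/d\mathbb P_0$ and $A=\{\Lambda>\sqrt J\}$. The likelihood ratio of the system is an average of $J$ independent copies of $\Lambda$. Removing the event $A$ from each copy and bounding the variance gives
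$$\mathrm{TV}(\bar{\mathbb P},\mathbb P_0^{\otimes J})\le\tfrac12J^{-1/4}+\mathbb P_1(A).$$
By Markov's inequality and Lemma A.3, $\mathbb Q_0(A)\le J^{-1/2}+K^{-\eta/4}\le2J^{-\eta/4}$. The data processing inequality gives
$$\mathbb P_1(A)\le K^{-\eta/4}+\frac{\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)+\log2}{\log\{1/\mathbb Q_0(A)\}}.$$
This proves the claim for $J$ above a constant $J_0$ and small $c_2$. For $J\le J_0$, bound the distance by $\mathrm{TV}(\mathbb P_1,\mathbb P_0)$. Then use Lemma A.3 and Pinsker's inequality, decreasing $c_2$ if necessary.

Now let $E$ be the event that some $\mathrm{CI}_j$ contains $\theta^1$. Coverage gives $\bar{\mathbb P}(E)\ge1-\alpha$. If the conclusion failed, we would have $\mathbb P_0^{\otimes J}(E)\le2\alpha$. Then $1-3\alpha\le1/2$, contradicting $\alpha<1/6$. ∎

In the constructions below, $c>0$ is a sufficiently small constant. Unless stated otherwise, $v$ and $\varepsilon$ are standard Gaussian white noises, $x$ has its reference law, and all are independent. Conditions (A1) and (A2) follow from the factorization above. When $x$ has its reference law, the embedded controls have independent coordinates, so (A3) follows from convexity.

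Given the output of Lemma A.1(iii), put
$$\bar g=\mu g^++(1-\mu)g^-,\qquad\check g=\mu g^+-(1-\mu)g^-.$$
Choose $g^1=g^3=g^4=g^+$, $g^2=g^-$ and $g^5=g^6=(\bar g+g^+)/2$. The series
$$\bar x=\sqrt\mu\,x^1+\sqrt{1-\mu}\,x^2,\qquad\check x=\sqrt\mu\,x^1-\sqrt{1-\mu}\,x^2$$
both have autocovariance $\bar g$. Their cross-covariance at lag $h$ is $\check g_{|h|}$.

**Proof of the lower bounds in Theorem 5.2.**

*Step 1: $L_1\gtrsim\omega(\nu_n,r_s)$ for every $\mathcal K$.* Let $\delta=\omega(\nu_n,r_s)$, so that $|\delta\iota-r_s\check g|_2\le\nu_n$. Consider the two models
$$D=\sqrt{cr_s}\,\bar x+v,\qquad Y=\pm\big(c\delta v-\sqrt{cr_s}\,\check x\big)+\varepsilon.$$
They satisfy (E1) with $\theta=\pm c\delta$. We have $\|\Gamma_h\|\le C\sqrt{cr_s}\,q_0^{|h|}$, so Lemma A.3 applies at sparsity $s$.

The autocovariances of $D$ agree in the two models, as do those of $Y$. The cross-covariances are $\pm c(\delta\iota-r_s\check g)$, of norm at most $c\nu_n$. Lemma A.4 gives $L_1\ge2c\delta$. In particular, every $L_i\gtrsim\nu_n$.

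*Step 2: the bound for $L_2$.* If $r_S\le\nu_n$, the claimed rate is $\nu_n$ and Step 1 applies. Otherwise put $\bar r=\max(r_s,\nu_n)\le r_S$, and apply Lemma A.1(iii) to $\delta=\omega(\nu_n,\sqrt{\bar rr_S})$. Model 1 is
$$D=\sqrt{c\bar r}\,\bar x+v,\qquad Y=c\delta v-\sqrt{cr_S}\,\check x+\varepsilon,$$
embedded at sparsity $S$. It has $\theta^1=c\delta$.

In model 0, $Y$ is an independent copy of this $Y$, regarded as a serially correlated error. Thus $\theta^0=0$ and $\beta=0$. Keep the equation for $D$ if $r_s\ge\nu_n$, and set $D=v$ otherwise. Model 0 satisfies (E2), and Lemma A.3 applies to it at sparsity $s$.

The autocovariances of $Y$ agree. Those of $D$ differ by at most $c\nu_n|\bar g|_2$, and the cross-covariances by at most $c\nu_n$. Lemma A.4 gives $L_2\ge c\delta$.

*Step 3: the term $r_S$ in (b) and (c).* Let all $g^i$ equal one $g\in\mathcal K$, with $g=\iota$ in case (b). In model 0, $O_t$ is i.i.d. $\mathrm N(0,I_2)$ and independent of $x$, so $\theta^0=0$ and $\beta=\gamma=0$.

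For model 1, put $\tau^2=cr_S$. Let $(v_t,e_t)$ be i.i.d. Gaussian with variances $1-\tau^2$ and covariance $-\tau^2$. Define
$$x_t^1=x_t'-\frac{\tau}{1-2\tau^2}\sum_{h\ge1}g_h(v_{t-h}+e_{t-h}),\qquad D_t=\tau x_t^1+v_t,\qquad Y_t=\tau x_t^1+e_t.$$
Here $x'$ is an independent Gaussian process, chosen so that $x^1$ has autocovariance $g$. This is possible because the second term has spectral density $O(\tau^2)$. The spectral density of $x'$ is bounded below and its autocovariances decay geometrically, so (A1) holds.

For $h\ge1$,
$$\operatorname{Cov}(x_t^1,v_{t-h})=\operatorname{Cov}(x_t^1,e_{t-h})=-\tau g_h.$$
Every lag-$h$ covariance of $O$ is therefore $\tau^2g_h-\tau^2g_h=0$. Also $\operatorname{Var}(O_t)=I_2$. Thus $O$ has the same law in both models, while
$$\theta^1=\frac{\operatorname{Cov}(v_t,e_t)}{\operatorname{Var}(v_t)}=-\frac{\tau^2}{1-\tau^2}.$$
Model 1 satisfies (E3), and it satisfies (E1) when $g=\iota$. Since $\|\Gamma_h\|\le C\tau q_0^{|h|}$, Lemma A.3 applies at sparsity $S$. Lemma A.4 gives the lower bound $cr_S$. Together with Step 1, this proves (b) and (c). ∎

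**Proof of the lower bound in Theorem 5.5.** We already have $L_*\ge L_1\gtrsim\omega(\nu_n,r_s)$. By Lemma A.1(i), it remains to show that $L_*\gtrsim\delta$, where $\delta=\omega(cr_s\sqrt{r_S},r_s)$.

Apply Lemma A.1(iii) and put $\psi=\delta\iota/r_s-\check g$. Then $|\psi|_2\le c\sqrt{r_S}\to0$, and $|\psi_h|\le C_0q_0^h$ for $h\ge1$. Hence $|\psi|_1\to0$.

In model 1, give $x^3$ and $x^4$ the cross-covariance $\psi_{|h|}$. To do so, take $x^3+x^4$ and $x^3-x^4$ independent, with autocovariances $2(g^+\pm\psi)$. Their spectral densities are bounded below, so (A1) and (A2) hold, although (A3) may fail. Set
$$D=\sqrt{cr_s}\,(\bar x+x^3)+v,\qquad Y=c\delta v-\sqrt{cr_s}\,(\check x+x^4)+\varepsilon.$$
This model satisfies (E1) with $\theta^1=c\delta$. The cross-covariance of $D$ and $Y$ is $c\delta\iota-cr_s(\check g+\psi)=0$. Moreover
$$\sum_h\|\Gamma_h\|_F^2\le C(cr_s+c^2r_S),\qquad\sum_h\|\Gamma_h\|\le C(\sqrt c+|\psi|_1),$$
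so Lemma A.3 applies at sparsity $S$.

In model 0, let $x$ have its reference law, and set
$$D=\sqrt{2cr_s}\,x^5+v,\qquad Y=\sqrt{2cr_s}\,x^6+\sqrt{1+c^2\delta^2}\,\varepsilon.$$
This model has $\theta^0=0$, embeds in $\mathcal P_1(s)$, and satisfies Lemma A.3 at sparsity $s$. The law of $O$ is the same in both models. Lemma A.4 gives $L_*\ge c\delta$. ∎

### A.4 Evaluation of the Modulus

**Proof of Theorem 5.3.** (i) Write $\iota=\sum_ia_i\rho^i$ as a finite sum with $\rho^i\in\mathcal K$. Then $1=w_0\le|a|_1\|w\|_{\mathcal K}$, so $\omega\ge\nu+r/|a|_1$. The upper bound is in Lemma A.1.

(ii) For any $\lambda>0$, the point $\lambda\iota$ lies outside the compact convex set $\operatorname{conv}(\mathcal K\cup-\mathcal K)$. Separation gives a fixed $w$ with $w_0=1$ and $\|w\|_{\mathcal K}<\lambda$. Hence $\limsup\omega/r\le\lambda$ for every $\lambda>0$.

Suppose $\omega/\nu$ stayed bounded along a sequence. There would then be filters with $w_0=1$, bounded $|w|_2$ and $\|w\|_{\mathcal K}\to0$. A weak limit point has $w_0=1$ and is orthogonal to $\mathcal K$. This is impossible, because $\iota$ lies in the closed span.

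(iii) Project $\iota$ onto $\mathcal K^\perp$ and rescale so that $w_0=1$. This filter has $\|w\|_{\mathcal K}=0$, so $\nu\le\omega\le\nu|w|_2$. ∎

**Proof of Theorem 5.4.** The number $p$ exists by continuity. The map $\varphi$ is an involution of the unit disc. It sends the disc $\mathcal D=\{x\in\mathbb C:|x-a_0|\le b_0\}$ onto $\{|x|\le R\}$. It is decreasing on $(-1,1)$, so $0<R<\varphi(0)=p<1$ and $\kappa\in(0,1)$.

For $r\le\nu$, the claim follows from Lemma A.1. Otherwise choose an integer $m\ge0$ with $R^m\asymp\nu/r$. Then $\nu p^{-m}\asymp\nu^\kappa r^{1-\kappa}$. Identify a filter with its generating function $W(x)=\sum_hw_hx^h$.

For the upper bound, take $W=(\varphi/p)^m$. Then $w_0=1$, and $|w|_2=p^{-m}$ because $|\varphi|=1$ on the unit circle. Von Neumann's inequality for the contraction $(A-a_0I)/b_0$ gives
$$\|W(A)\|\le\sup_{\mathcal D}|W|=(R/p)^m.$$
Thus $\omega\le p^{-m}(\nu+rR^m)\lesssim\nu p^{-m}$.

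For the lower bound, take any $w$ with $w_0=1$ and write $W(\varphi(x))=\sum_kf_kx^k$. The $f_k$ are real. A change of variables on the unit circle gives $|f|_2\le C|w|_2$.

For $x\in\mathcal D$, the real $2\times2$ matrix of multiplication by $x$ is admissible in Example 2. Hence $(\operatorname{Re}x^h)_{h\ge0}\in\mathcal K$, and $|\operatorname{Re}W|\le\|w\|_{\mathcal K}$ on $\mathcal D$. Taking cosine coefficients of $\operatorname{Re}(W\circ\varphi)$ on the circle of radius $R$ gives $|f_k|R^k\le2\|w\|_{\mathcal K}$. Since $\varphi(p)=0$, splitting the series at $k=m$ yields
$$1=\sum_kf_kp^k\le C\big\{(p/R)^m\|w\|_{\mathcal K}+p^m|w|_2\big\}\le C\,\frac{p^m}{\nu}\big\{r\|w\|_{\mathcal K}+\nu|w|_2\big\}.$$
Therefore $\omega\gtrsim\nu p^{-m}$. ∎
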